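# Five Is the Critical Degree for Consensus in Weighted-Median Opinion Dynamics with Weak Symmetric Prejudice on Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every agent is prejudiced, the weighted-median opinion dynamics with prejudice has a unique limit. This paper asks whether disagreement survives in that limit when the network is large and sparse and the prejudice is weak. We consider uniformly random undirected networks of $n$ agents with prescribed bounded degrees and equal weights on neighbors. All agents have prejudice strength $\lambda$, and their prejudices are independent with a common bounded, atomless law symmetric about a value $\theta$. If every degree is at least five, the mean distance of the limit opinions from $\theta$ tends to zero in probability as $n\to\infty$ and $\lambda\to0$ at any relative rate. The largest distance also tends to zero if $\lambda\log\log n\to0$. On random 3-regular and 4-regular networks, in contrast, positive fractions of the agents remain bounded away from $\theta$ on both sides, however small $\lambda$ is. For general degree laws with finite variance, letting $n\to\infty$ and then $\lambda\to0$, we express the fraction of agents agreeing on $\theta$ through the zeros of an explicit function that does not depend on the prejudice law. The proofs rest on a recursive expression for the limit that holds on every weighted directed network of prejudiced agents.

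## I. Introduction

A central question of opinion dynamics is why connected groups fail to agree [1]. Under the averaging rule of DeGroot [2], mild connectivity already forces consensus. The Friedkin–Johnsen (FJ) model [3] restores disagreement by attaching each agent to a prejudice. That disagreement depends on the strength of the attachment: on a connected undirected network it disappears as the common strength tends to zero.

The weighted-median mechanism of Mei et al. [4] offers a different explanation. Here disagreement can be sustained by the network alone, through cohesive sets of agents who place at least half of their weight on one another [5]–[7]. Zhang, Liu, Chen and Mei [8] combined this mechanism with FJ prejudice. They proved convergence to a unique limit when all agents are prejudiced, computed the limit on the complete graph, and left its expression on other networks open. They also suggested that the model may be more realistic than the FJ model on large networks, because connectivity need not produce consensus.

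To assess this suggestion one must know the limit on large sparse networks, especially when prejudice is weak and disagreement has to come from the network. We show that, for symmetric random prejudices, the answer depends on the degree and changes between four and five. The contributions are as follows.

- We express the limit, on an arbitrary network of prejudiced agents, by a recursion over self-avoiding walks (Theorem 3.1).
- We consider random networks with bounded degrees, equal weights, a common prejudice strength, and independent prejudices with a bounded, atomless, symmetric law. If all degrees are at least five, weak prejudice drives the group to the center of that law. On random regular networks of degree three or four it does not (Theorem 4.1).
- For general degree laws with finite variance, we relate the size of the consensus cluster at the center to a two-dimensional differential equation (Theorem 5.1). On sparse Erdős–Rényi networks of large mean degree, this cluster contains almost everyone (Corollary 5.1).

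Section II gives the model and reviews related work. Section III derives the expression of the limit. Section IV proves the main theorem, Section V treats general degrees, and Section VI concludes.

## II. Basic Definitions and Related Work

### A. Weighted-median opinion dynamics with prejudice

Let $\mathcal V=\{1,\dots,n\}$, let $W=(w_{ij})$ be a row-stochastic influence matrix, and write $w_i(\mathcal A)=\sum_{j\in\mathcal A}w_{ij}$. For $z\in\mathbb R^n$, the numbers $m$ satisfying
$$w_i(\{j:z_j<m\})\le\tfrac12,\qquad w_i(\{j:z_j>m\})\le\tfrac12$$
form a closed interval. As in [8], $\mathrm{Med}_i(z)$ is the point of this interval closest to $z_i$.

Call $\mathcal A$ *winning for $i$* if $w_i(\mathcal A)>1/2$, or if $w_i(\mathcal A)=1/2$ and $i\in\mathcal A$. The definition gives
$$\mathrm{Med}_i(z)>s\iff\{j:z_j>s\}\text{ is winning for }i, \tag{1}$$
and the same equivalence holds with $\ge$, $<$ or $\le$ in place of $>$. Hence $\mathrm{Med}_i$ is monotone, commutes with affine changes of the opinion scale, and is nonexpansive in the maximum norm. It depends only on $z_i$ and on the $z_j$ with $w_{ij}>0$.

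Agent $i$ has a prejudice $u_i$ of strength $\lambda_i\in(0,1]$. With $g_i(m)=\lambda_iu_i+(1-\lambda_i)m$, the dynamics is
$$x_i(t+1)=F_i(x(t)):=g_i\big(\mathrm{Med}_i(x(t))\big). \tag{2}$$

**Lemma 2.1** ([8, Theorem 3.1]). *The map $F$ has a unique fixed point $x^*$, and every trajectory of (2) converges to it.*

Since $F$ is monotone, $z\le F(z)$ implies $z\le x^*$, and $z\ge F(z)$ implies $z\ge x^*$.

### B. Random prejudices

Sections IV and V use the following assumption.

**Assumption A.** The network is an undirected simple graph. Each agent divides its weight equally among its neighbors, and an isolated agent has $w_{ii}=1$. All $\lambda_i$ equal $\lambda$. The prejudices are independent of each other and of the graph, with a common law that is bounded, atomless and symmetric about $\theta$.

We then write $x^\lambda$ for the limit. In the proofs we normalize so that $\theta=0$ and $|u_i|\le1$. We also write $u_i=Q(\tau_i)$, where the *rank* $\tau_i$ is uniform on $[-\frac12,\frac12]$ and $Q$ is odd and strictly increasing. For an agent of degree $d_i$, (1) becomes
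$$\mathrm{Med}_i(z)>s\iff\#\{j\sim i:z_j>s\}+\tfrac12\mathbb I\{z_i>s\}>\tfrac{d_i}2. \tag{3}$$

### C. Related work

The closest work is [8], whose convergence results were extended to higher-order interactions in [9]. Mohr, Hjorth and Porter [10] study a median model without prejudice on large networks, by simulation and an annealed mean-field approximation. For linear models, the recovery of the truth by a large group is studied in [11], and limits on sparse directed networks in [12].

Without prejudice, each level set of the median dynamics follows majority dynamics, which has been studied on trees and random graphs [13]–[15]. In particular, Damron and Sen [15] show that the limit opinion of the asynchronous median process on the 3-regular tree has an absolutely continuous law. With prejudice the levels interact, so these results do not apply.

By (1), a median is a maximum of minima, so $x^*$ is the value of a discounted game. Random games on acyclic directed graphs and rooted trees are studied in [16], [17]. In our setting the play can return along an edge, and this return shapes the limiting equation.

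We borrow several ideas. Stopping a walk at its first cycle goes back to Ehrenfeucht and Mycielski [18], and the tree of self-avoiding walks to Weitz [19]. Recursive distributional equations are surveyed in [20]. Lemma 4.3 uses the classical sliding argument for supersolutions. Standard facts on the configuration model and local convergence can be found in [21].

## III. Explicit Expression of the Limit Point

Consider sequences of agents $\omega=(i_0,\dots,i_m)$ in which $i_0,\dots,i_{m-1}$ are distinct. Define $X(\omega)$ as follows.

- If $i_m=i_l$ for some $l<m$, then $X(\omega)$ is the fixed point of the affine contraction $g_{i_l}\circ\cdots\circ g_{i_{m-1}}$.
- Otherwise, $X(\omega)=g_{i_m}\big(\mathrm{Med}_{i_m}\big((X(\omega,j))_{j\in\mathcal V}\big)\big)$.

The recursion terminates, and all its values lie in $[\min_i u_i,\max_i u_i]$.

**Theorem 3.1** (Expression of the limit). *For every $W$, every $u$ and all $\lambda_i\in(0,1]$, we have $x_i^*=X((i))$.*

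**Remark 1.** In general the recursion has exponential size. If the network is a tree, a step of the second kind depends only on the last two agents of $\omega$. The whole limit is then obtained from $O(n)$ weighted medians.

Let $x^{i\to j}$ be the limit of (2) after row $i$ of $W$ is changed so that $i$ listens only to $j$.

**Lemma 3.1.** *Let $\xi_j=x_j^{i\to j}$ for $j\in\mathcal V$. Then $x_i^*=g_i(\mathrm{Med}_i(\xi))$.*

*Proof.* Let $y(m)$ be the limit when agent $i$ is frozen at $g_i(m)$. By monotonicity and translation invariance, each $y_j(m)$ is $(1-\lambda_i)$-Lipschitz in $m$. If $y_j(m)=m$, then $y(m)$ is the fixed point $x^{i\to j}$. So $\xi_j$ is the unique fixed point of $y_j$, and $y_j(m)-m$ has the same sign as $\xi_j-m$.

Take $m=\mathrm{Med}_i(\xi)$. By (1), both $\{j:y_j(m)\ge m\}$ and $\{j:y_j(m)\le m\}$ are winning for $i$. Hence $\mathrm{Med}_i(y(m))=m$, so $y(m)=x^*$ and $x_i^*=g_i(m)$. ∎

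*Proof of Theorem 3.1.* We claim that $X(\omega)$ is the limit opinion of $i_m$ in the network where $i_l$ listens only to $i_{l+1}$ for each $l<m$. If $\omega$ closes a cycle, the agents on that cycle form a closed system, and the claim is immediate. Otherwise it follows by backward induction on $m$, applying Lemma 3.1 at $i_m$ in the modified network. The case $m=0$ is the theorem. ∎

## IV. Weighted-Median Opinion Dynamics with Weak Prejudice

**Theorem 4.1** (Critical degree). *Let Assumption A hold.*

*i) Fix $\Delta\ge5$. Let the network be uniformly distributed among the simple graphs on $n$ agents with a prescribed degree sequence in $\{5,\dots,\Delta\}$. For every sequence $\lambda_n\to0$,*
$$\frac1n\sum_{i}|x_i^{\lambda_n}-\theta|\to0\quad\text{in probability.}$$
*If moreover $\lambda_n\log\log n\to0$, then*
$$\sup_{0<\lambda\le\lambda_n}\ \max_i|x_i^\lambda-\theta|\to0\quad\text{in probability.}$$

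*ii) Let the network be a uniformly random $d$-regular graph with $d\in\{3,4\}$. There is $c>0$, depending on the prejudice law, for which the following holds with probability tending to one. For every $\lambda\in(0,c]$, at least $cn$ agents have $x_i^\lambda\ge\theta+c$ and at least $cn$ agents have $x_i^\lambda\le\theta-c$.*

**Remark 2.** Part i) does not come from an absence of cohesive sets. A random regular graph of even degree splits into two cohesive sets with high probability [22], so it has polarized equilibria at $\lambda=0$. The theorem shows that weak symmetric prejudice selects agreement instead. This holds even when no prejudice lies near $\theta$.

**Remark 3.** The scale $\log\log n$ is the right one. With high probability, some ball of radius $\rho=\lfloor\frac12\log_\Delta\log n\rfloor$ contains only ranks above $1/4$, since there are $n^{1-o(1)}$ disjoint balls of size $O(\sqrt{\log n})$. Its center has normalized opinion at least $Q(1/4)-2(1-\lambda)^\rho$. So the second conclusion of i) fails when $\lambda_n\log\log n\to\infty$.

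The first lemma lets us pass from one prejudice strength to all smaller ones.

**Lemma 4.1.** *If $0<\lambda'\le\lambda$, then $\min_jx_j^\lambda\le x_i^{\lambda'}\le\max_jx_j^\lambda$ for all $i$.*

*Proof.* Translate the prejudices so that $\max_jx_j^\lambda=0$, and put $z=(\lambda'/\lambda)x^\lambda\le0$. Then
$$z=\lambda'u+(1-\lambda)\mathrm{Med}(z)\ge\lambda'u+(1-\lambda')\mathrm{Med}(z).$$
Hence $x^{\lambda'}\le z\le0$. The lower bound is symmetric. ∎

### A. The recursion on a random tree

Let $q$ be a law on the positive integers with finite mean. Consider a rooted tree whose non-root agents have independent degrees $D\sim q$, and whose agents have independent ranks. For an agent $k$ with parent $j$, the recursion of Section III reads
$$X_k=\lambda u_k+(1-\lambda)M_k. \tag{4}$$
Here $M_k$ is $\mathrm{Med}_k$ evaluated at the following values: $X_l$ for each child $l$, $u_k$ for $k$ itself, and
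$$c_{jk}=\frac{u_j+(1-\lambda)u_k}{2-\lambda}$$
for the parent. The last value is the fixed point of $g_j\circ g_k$.

By contraction, (4) has a unique bounded solution, with values in $[-1,1]$. Truncating the recursion after $R$ levels, with value $0$ at the next level, changes $X_k$ by at most $(1-\lambda)^R$. Put
$$P_s^\lambda(\tau)=\mathbb P(X_k>s\mid\tau_j=\tau).$$
This function is nondecreasing in $\tau$. Reversing all ranks reverses $X_k$, so
$$P_s^\lambda(\tau)+P_s^\lambda(-\tau)\le1\qquad(s\ge0). \tag{5}$$

For $J,K\in\{0,1\}$ and $w\in[0,1]$, define
$$f_{J,K}(w)=\mathbb P\big(\mathrm{Bin}(D-1,w)+K+\tfrac J2>\tfrac D2\big).$$
Extend these functions by constants outside $[0,1]$. They are Lipschitz, are nondecreasing in $J$, $K$ and $w$, and satisfy
$$f_{1-J,1-K}(1-w)=1-f_{J,K}(w). \tag{6}$$
For a function $\pi$ on $[-\frac12,\frac12]$, let
$$(\Phi_s\pi)(\tau)=\int_{-1/2}^{1/2}f_{J,K}(\pi(\sigma))\,d\sigma,$$
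where $J=\mathbb I\{Q(\sigma)>s\}$ and $K=\mathbb I\{Q(\tau)+Q(\sigma)>2s\}$. The map $\Phi_s$ preserves order and is nonincreasing in $s$.

Given $\tau_k=\sigma$ and the degree of $k$, the children's values are independent of each other and of $\tau_j$. Each exceeds $s$ with probability $P_s^\lambda(\sigma)$. Also $|X_k-M_k|\le2\lambda$ and $|c_{jk}-(u_j+u_k)/2|\le\lambda$. Therefore (3) gives
$$\Phi_{s+3\lambda}P^\lambda_{s+3\lambda}\le P^\lambda_s\le\Phi_{s-3\lambda}P^\lambda_{s-3\lambda}. \tag{7}$$

**Lemma 4.2.** *Let $\lambda_m\to0$, and let the degree laws $q^{(m)}$ converge to $q$. Along a subsequence, $P_s^{\lambda_m}$ converges pointwise to a function $\hat\pi_s$ for every rational $s>0$. For real $s\ge0$, put $\pi_s=\sup_{s'>s}\hat\pi_{s'}$. Then $\pi_s=\Phi_s\pi_s$, $\pi_s\uparrow\pi_0$ as $s\downarrow0$, and $\pi_0(\tau)+\pi_0(-\tau)\le1$.*

*Proof.* The subsequence exists by Helly's theorem. The functions $f_{J,K}$ of $q^{(m)}$ converge uniformly to those of $q$. Thus (7) gives, for rational $0<s_1<s_2<s_3$,
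$$\Phi_{s_3}\hat\pi_{s_3}\le\hat\pi_{s_2}\le\Phi_{s_1}\hat\pi_{s_1}.$$
Let all three levels decrease to $s$. The indicators $J$ and $K$ increase to their values at $s$, so monotone convergence yields $\pi_s=\Phi_s\pi_s$. The other assertions follow from the definition of $\pi_s$ and from (5). ∎

At $s=0$ we have $J=\mathbb I\{\sigma>0\}$ and $K=\mathbb I\{\tau+\sigma>0\}$. So $\Phi_0$ does not depend on the prejudice law. We now find its fixed points.

Put $\beta=f_{1,1}$ and $\gamma=f_{1,1}-f_{1,0}$. Then $\beta=\sum_d q_d\beta_d$ and $\gamma=\sum_d q_d\gamma_d$, where $r_d=\lfloor(d-1)/2\rfloor$ and
$$\beta_d(w)=\mathbb P(\mathrm{Bin}(d-1,w)\ge r_d),\qquad\gamma_d(w)=\mathbb P(\mathrm{Bin}(d-1,w)=r_d).$$
For $\delta\in[0,\frac12]$, let $(a,b)$ be the solution on $[0,\frac12]$ of
$$a'=\gamma(b),\quad b'=\gamma(a),\qquad a(0)=a_0:=\tfrac12+\delta,\quad b(0)=b_0:=\tfrac12-\delta. \tag{8}$$
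Define
$$H(\delta)=\int_0^{1/2}\big(\beta(a)-\beta(b)\big)\,d\tau-\delta. \tag{9}$$
Finally, define $\varphi_\delta(\tau)=b(\tau)$ and $\varphi_\delta(-\tau)=1-a(\tau)$ for $\tau\in[0,\frac12]$. The map $\delta\mapsto\varphi_\delta$ is continuous in the uniform norm, and $H(0)=0$.

**Lemma 4.3.** *In Lemma 4.2, $\pi_0=\varphi_\delta$ for some zero $\delta\in[0,\frac12]$ of $H$. If $H>0$ on an interval $(0,\delta_1)$, then $\delta\ge\delta_1$.*

*Proof.* For any bounded measurable $\pi$ and $\tau\in[0,\frac12]$, write $b(\tau)=\pi(\tau)$ and $a(\tau)=1-\pi(-\tau)$. Let $B=\int_0^{1/2}(\beta(a)-\beta(b))$. Split the integral defining $\Phi_0$ at $0$ and $\pm\tau$, and use (6). This gives
$$(\Phi_0\pi)(\tau)=\tfrac12-B+\int_0^\tau\gamma(a),\qquad(\Phi_0\pi)(-\tau)=\tfrac12-B-\int_0^\tau\gamma(b).$$
Consequently
$$\Phi_0\varphi_\delta=\varphi_\delta-H(\delta). \tag{10}$$
The same identities show that the fixed point $\pi_0$ solves (8) with $\delta=B=\frac12-\pi_0(0)$. This number lies in $[0,\frac12]$ by Lemma 4.2. Hence $\pi_0=\varphi_\delta$ and $H(\delta)=0$.

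Suppose now that $H>0$ on $(0,\delta_1)$ with $\delta_1>0$. We only need to exclude $\pi_0=\varphi_0$, so assume this equality and fix $s>0$. Then
$$\pi_s=\Phi_s\pi_s\le\Phi_s\varphi_0\le\Phi_0\varphi_0=\varphi_0.$$
The prejudice law is atomless and symmetric, so the set
$$\{(\tau,\sigma):\sigma>0,\ 0<Q(\tau)+Q(\sigma)\le2s\}$$
has positive measure. On it, the integrands of $\Phi_0\varphi_0$ and $\Phi_s\varphi_0$ differ by at least $\gamma(\varphi_0(\sigma))$. This is positive for $0<\sigma<\frac12$, because $\frac12\le\varphi_0(\sigma)\le\frac12+\sigma<1$. Thus $\pi_s<\varphi_0$ on a set of positive measure.

Since $H$ takes a positive value, $\beta$ is not constant, so $\mathbb P(D\ge3)>0$. All four functions $f_{J,K}$ are then strictly increasing on $[0,1]$. Therefore, for every $\tau$,
$$\varphi_0(\tau)-\pi_s(\tau)\ge\int\min_{J,K}\big[f_{J,K}(\varphi_0(\sigma))-f_{J,K}(\pi_s(\sigma))\big]d\sigma>0.$$
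The lower bound does not depend on $\tau$. Hence the set of $\delta\in(0,\delta_1)$ with $\pi_s\le\varphi_\delta$ is nonempty.

This set is closed in $(0,\delta_1)$. It is also open, because on it (10) gives
$$\pi_s=\Phi_s\pi_s\le\Phi_0\varphi_\delta=\varphi_\delta-H(\delta).$$
So it is the whole interval, and $\pi_s(0)\le\frac12-\delta_1$. Letting $s\downarrow0$ contradicts $\pi_0(0)=\frac12$. ∎

### B. The role of degree five

Call a pair $(a,b)$ *admissible* if $0\le b\le a$ and $a+b\ge1$. Call a function $\psi$ *left-leaning* if $\psi(a)\le\psi(b)$ for all admissible pairs. A power of $w(1-w)$ times a nonnegative nonincreasing function is left-leaning on $[0,1]$. In particular, $\gamma_d$ and $\beta_d'(w)=r_d\gamma_d(w)/w$ are left-leaning.

Let $\delta>0$. Along (8), both $a$ and $b$ are nondecreasing, so $a+b\ge1$. While $a\ge b$ we have $(a-b)'=\gamma(b)-\gamma(a)\ge0$. Hence the pair remains admissible, and with $\eta(\tau)=b(\tau)-b_0$,
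$$a\ge a_0+\eta,\qquad0\le\eta\le\gamma(\tfrac12)\,\tau. \tag{11}$$

**Lemma 4.4.** *If $D\ge5$ almost surely, then $H(\delta)>0$ for $0<\delta<\frac12$.*

*Proof.* Write $B_d(a,b)=\beta_d(a)-\beta_d(b)$. We must show that $2\int_0^{1/2}(\beta(a)-\beta(b))\,d\tau>2\delta$.

*Step 1: bounds on $\gamma$.* We have
$$\frac{\gamma_{d+2}(w)}{\gamma_d(w)}=\frac{d(d+1)}{(r_d+1)(d-r_d)}\,w(1-w)\le1.$$
So $\gamma\le\max\{\gamma_5,\gamma_6\}$, where $\gamma_5=6w^2(1-w)^2$ and $\gamma_6=10w^2(1-w)^3$. It follows that
$$\gamma(w)\le\tfrac32w(1-w)\ \text{ on }[0,1],\qquad\gamma(w)\le6w^2(1-w)^2\ \text{ on }[\tfrac12,1]. \tag{12}$$
In particular, $\gamma\le3/8$.

*Step 2: comparison with degree six.* We claim that
$$B_d(a,b)\ge B_6(a,b)\quad\text{for }d\ge5\text{ and admissible }(a,b)\text{ with }b\le\tfrac12,\ a\le1. \tag{13}$$
For odd $d=2r+1$, conditioning on the additional trial gives
$$\beta_{d+1}-\beta_d=\tbinom{2r}{r-1}w^r(1-w)^{r+1}.$$
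This is left-leaning, so $B_d\ge B_{d+1}$ on all admissible pairs.

For even $d=2r+2$, conditioning on two additional trials gives
$$E(w):=\beta_{d+2}(w)-\beta_d(w)=\kappa_d\,w^r(1-w)^{r+2}(w-w_d),$$
where $\kappa_d>0$ and $w_d=\frac{r+2}{2r+2}>\frac12$. The negative part $E^-$ is left-leaning, and the positive part $E^+$ vanishes on $[0,\frac12]$. So $E(a)\ge E(b)$ for the pairs in (13). This proves the claim.

*Step 3: comparison with degree eight.* Let $\delta\le5/16$ and $h=3/16$, so that $a_0+h\le1$. Put
$$S_d=\frac1h\int_0^hB_d(a_0+\eta,b_0+\eta)\,d\eta.$$
We claim that
$$S_d\ge S_8\ge1.02\cdot2\delta\qquad(d\ge7). \tag{14}$$
For odd $d$, Step 2 gives $S_d\ge S_{d+1}$. For even $d$, write $E=O-N$, where
$$O(w)=E^+(w)-E^+(1-w),\qquad N(w)=E^-(w)-E^+(1-w).$$
The function $N$ vanishes on $[w_d,1]$ and equals $E^-$ on $[1-w_d,w_d]$. On $[0,1-w_d]$ it equals
$$\kappa_d\,w^r(1-w)^r\big[(1-w)^2(w_d-w)-w^2(1-w-w_d)\big]\ge0.$$
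In an admissible pair, either $a\ge w_d$ or both entries lie in $[1-w_d,w_d]$. Hence $N$ is left-leaning.

The function $O$ is odd about $\frac12$ and nonnegative on $[\frac12,1]$. Therefore
$$h(S_{d+2}-S_d)\ge\int_0^h\big[O(a_0+\eta)-O(b_0+\eta)\big]d\eta=\int_{b_0+h}^{a_0+h}O\ge0.$$

It remains to evaluate $S_8$. We have
$$\beta_8(w)=35w^3-105w^4+126w^5-70w^6+15w^7,$$
and the Taylor expansion of this polynomial gives
$$\frac{S_8}{2\delta}=\frac{16}3\sum_{j=0}^3\frac{\beta_8^{(2j)}(11/16)-\beta_8^{(2j)}(1/2)}{(2j+1)!}\,\delta^{2j}.$$
The four differences are $0.19220\ldots$, $1.88115\ldots$, $-256.552\ldots$ and $14175$. Since $\delta^2<0.1$,
$$\frac{S_8}{2\delta}\ge1.02+1.67\delta^2-11.41\delta^4\ge1.02.$$
This proves (14).

*Step 4: the case $\delta\le5/16$.* Here $a\le a_0+3/16\le1$ along (8). Define
$$I(\tau)=\int_b^a\frac{\gamma(w)}w\,dw=\sum_d\frac{q_d}{r_d}B_d(a,b).$$
By (8), $I'=-\gamma(a)\gamma(b)(a-b)/(ab)$. Since $\gamma\ge\gamma(a)$ on $[b,a]$,
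$$I\ge\gamma(a)\log\frac ab\ge2\gamma(a)\frac{a-b}{a+b}.$$
Use (12) for $\gamma(b)$, together with $(1-b)(a+b)=a+b(1-a-b)\le a$. We obtain
$$-I'\le\frac34\cdot\frac{(1-b)(a+b)}a\,I\le\frac34I.$$
Consequently
$$2\int_0^{1/2}I\,d\tau\ge\tfrac83\big(1-e^{-3/8}\big)I(0)\ge0.833\,I(0).$$
By (13) and $\beta_6'=20w(1-w)^3$,
$$B_d(a_0,b_0)\ge B_6(a_0,b_0)=2\delta\big(\tfrac54-4\delta^4\big)\ge1.21\cdot2\delta.$$
Also, (11) and the fact that $\beta_d'$ is left-leaning give
$$B_d(a,b)\ge B_d\big(a_0+\tfrac38\tau,\ b_0+\tfrac38\tau\big),$$
so $2\int_0^{1/2}B_d(a,b)\,d\tau\ge S_d$.

Now decompose
$$\beta(a)-\beta(b)=2I+\sum_dq_d\Big(1-\frac2{r_d}\Big)B_d(a,b).$$
The coefficients $1-2/r_d$ vanish for $d=5,6$ and are positive for $d\ge7$. By (14),
$$2\int_0^{1/2}\big(\beta(a)-\beta(b)\big)d\tau\ge2\delta\sum_dq_d\Big[\frac2{r_d}(0.833)(1.21)+\Big(1-\frac2{r_d}\Big)1.02\Big]>2\delta.$$

*Step 5: the case $\delta>5/16$.* Now $0<b_0<3/16$. By (12),
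$$b'\le6b_0^2(1-b_0)^2\le\tfrac34b_0,$$
so $b\le b_0(1+\frac34\tau)<0.26$. The polynomial $10w-20w^2+15w^3$ is increasing. Hence, on $[0,0.26]$,
$$\beta_6(w)\le10w^2-20w^3+15w^4\le1.52\,w.$$
Moreover, $1-\beta_6(a_0)\le5b_0^4\le0.04\,b_0$. Since $a\ge a_0$, applying (13) to the pair $(a_0,b)$ yields
$$2\int_0^{1/2}\big(\beta(a)-\beta(b)\big)d\tau\ge1-0.04\,b_0-1.52\cdot\tfrac{19}{16}b_0>1-2b_0=2\delta.$$
This completes the proof. ∎

**Lemma 4.5.** *For every $\Delta\ge5$ and $\varepsilon>0$ there is $\lambda_0>0$ such that the solution of (4) satisfies*
$$\mathbb P(|X_k|>\varepsilon+\ell\lambda)\le2\cdot2^{-2^\ell}$$
*for all $\lambda\le\lambda_0$, all integers $\ell\ge0$ and all laws $q$ on $\{5,\dots,\Delta\}$.*

*Proof.* Put $U(s)=P_s^\lambda(\frac12)=\max_\tau P_s^\lambda(\tau)$. We first show that $U(\varepsilon)\to0$ as $\lambda\to0$, uniformly in $q$. Otherwise, by compactness, there are $\lambda_m\to0$ and $q^{(m)}\to q$ along which $U(\varepsilon)$ stays bounded away from zero. Lemmas 4.2–4.4 give $\pi_0=\varphi_{1/2}$. But $\gamma(0)=\gamma(1)=0$, so $\varphi_{1/2}\equiv0$, a contradiction.

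Choose $\lambda_0$ so that $\Delta^2U(\varepsilon)\le\frac12$ for all $\lambda\le\lambda_0$ and all $q$. If $s\ge0$ and $X_k>s+\lambda$, then $M_k>s$. By (3), at least $r_d\ge2$ children of $k$ then have values above $s$. Thus
$$\Delta^2U(s+\lambda)\le\big(\Delta^2U(s)\big)^2.$$
Iterating and using symmetry proves the lemma. ∎

### C. Proof of Theorem 4.1

*Proof of i).* Generate the graph by a uniform pairing of half-edges. Since the degrees are bounded, the pairing is simple with probability bounded away from zero. Conditioned on being simple, it has the required law. Let $q_d$ be the fraction of half-edges that belong to agents of degree $d$, and put $R=\lfloor\sqrt{\log n}\rfloor$.

Call a directed edge $(i,k)$ *good* if the non-backtracking walks that start with it and have length at most $R+1$ end at distinct agents, all different from $i$. For a good edge, let $X^R(i,k)$ be the value of (4) at $k$ on the resulting tree, truncated after $R$ levels. The recursion of Section III agrees with (4) on these levels, so
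$$|X((i,k))-X^R(i,k)|\le(1-\lambda)^R. \tag{15}$$

Exploring a ball of radius $R+1$ takes $n^{o(1)}$ pairings, and each closes a cycle with probability at most $n^{-1+o(1)}$. By a union bound, with high probability no such ball contains two cycles. On this event, every agent $i$ has at most two edges that are not good. Indeed, after $i$ is removed from its ball, at most one component contains a cycle or is joined to $i$ twice. That component contains at most two neighbors of $i$.

Since $d_i-2>d_i/2$, the good edges form a strict majority. Theorem 3.1, (3) and (15) give
$$|x_i^\lambda|\le\lambda+(1-\lambda)^R+\max_{(i,k)\text{ good}}|X^R(i,k)|. \tag{16}$$

At each step of the exploration, the probability of reaching a new agent of degree $d$ is at most $q_d(1+n^{-1+o(1)})$. So, for large $n$, the probability that a given half-edge is good and reveals a specified tree is at most twice the probability of that tree in Section IV-A.

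Fix $\varepsilon>0$. Suppose that $\lambda\le\lambda_0$, $\ell\ge1$ and
$$\ell\lambda+(1-\lambda)^R\le\varepsilon. \tag{17}$$
By Lemma 4.5, a given half-edge is good and has $|X^R|>2\varepsilon$ with probability at most $4\cdot2^{-2^\ell}$. Conditioning on simplicity multiplies this bound by at most a constant. Together with (16), this shows that, outside an event of probability $o(1)$, the number of agents with $|x_i^\lambda|>3\varepsilon$ is at most a random variable of mean $O(n2^{-2^\ell})$.

Put $\lambda_n^*=(\log n)^{-1/4}$. Then $(1-\lambda)^R\to0$ uniformly for $\lambda\ge\lambda_n^*$.

If $\lambda_n\log\log n\to0$, take $\lambda=\max\{\lambda_n,\lambda_n^*\}$ and $\ell=\lceil\log_2(2\log_2n)\rceil$. Then (17) holds for large $n$, and the mean above is $O(1/n)$. So $\max_i|x_i^\lambda|\le3\varepsilon$ with high probability. Lemma 4.1 extends this bound to all smaller strengths, proving the second assertion.

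Now let $\lambda_n\to0$ be arbitrary. The indices with $\lambda_n\le\lambda_n^*$ are covered by the second assertion. For the others, take $\lambda=\lambda_n$ and $\ell=\lfloor\lambda_n^{-1/2}\rfloor$. Then (17) holds for large $n$, and the fraction of agents with $|x_i^\lambda|>3\varepsilon$ tends to zero in probability. Since $|x_i^\lambda|\le1$, the first assertion follows. ∎

*Proof of ii).* We declare certain edges open.

For $d=3$, put $s=\frac12(Q(0.17)-Q(0.16))>0$, and call $ij$ open if $u_i+u_j\ge2s$. Call a rank *high* if it exceeds $0.17$, and *middle* if its absolute value is at most $0.16$. High–high and high–middle edges are open. On the 3-regular tree, these edges form a two-type branching process whose mean matrix is entrywise at least
$$0.64\begin{pmatrix}1&1\\1&0\end{pmatrix}.$$
The spectral radius of this matrix is $0.32(1+\sqrt5)>1$.

For $d=4$, put $s=Q(0.1)>0$, and call $ij$ open if $u_i,u_j\ge s$. On the 4-regular tree, the corresponding branching process has mean $3\cdot0.4>1$.

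In both cases, the root of the tree has at least three infinite open branches with positive probability.

Let $\mathcal M$ be the vertex set of the 2-core of the open subgraph of the finite network. We show that it has linear size. Perform $\ell$ rounds of deleting all vertices of open degree at most one. Let $y_\ell(i)$ be the remaining degree of $i$ minus two if $i$ survives, and zero otherwise. Deleting a vertex of degree at most one does not decrease the number of edges minus the number of vertices. Hence
$$\sum_iy_\ell(i)\le(d-2)|\mathcal M|.$$
The function $y_\ell$ is bounded and local. By local convergence, $n^{-1}\sum_iy_\ell(i)$ converges in probability to its expectation at the root of the tree. As $\ell\to\infty$, the value at the root converges to a nonnegative limit, which is positive when the root has three infinite open branches. Fixing a large $\ell$ gives $|\mathcal M|\ge c'n$ with high probability, for some $c'>0$.

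Put $z_i=-1$ outside $\mathcal M$. On $\mathcal M$, put
$$z_i=s+\frac\lambda{2-\lambda}(u_i-s)\quad(d=3),\qquad z_i=s\quad(d=4).$$
We check that $z\le F(z)$. This is clear outside $\mathcal M$. Each $i\in\mathcal M$ has two open edges into $\mathcal M$. For $d=3$, they give
$$\mathrm{Med}_i(z)\ge s-\frac\lambda{2-\lambda}(u_i-s),$$
and substitution yields $F_i(z)\ge z_i$. For $d=4$, (3) gives $\mathrm{Med}_i(z)\ge s$, and we also have $u_i\ge s$.

Thus $x_i^\lambda\ge z_i\ge s-2\lambda$ on $\mathcal M$. The set $\mathcal M$ does not depend on $\lambda$. Taking $c=\min\{c',s/3\}$ and repeating the argument for $-u$ finishes the proof. ∎

## V. Weak Prejudice on Networks with General Degrees

Let $p$ be a degree law with positive mean and finite variance, and put $q_d=dp_d/\sum_kkp_k$. Suppose that the networks converge locally in distribution to the tree of Section IV-A, with root degree $D_0\sim p$. This covers configuration models with convergent degree statistics and sparse Erdős–Rényi graphs [21].

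Let $\beta_\circ(w)=\mathbb P(\mathrm{Bin}(D_0,w)\ge D_0/2)$, extended by constants outside $[0,1]$. With $(a,b)$ as in (8), define
$$C(\delta)=2\int_0^{1/2}\big(\beta_\circ(a)-\beta_\circ(b)\big)\,d\tau.$$
Both $H$ and $C$ depend on the degree law only.

**Theorem 5.1** (Size of the consensus cluster). *Let Assumption A hold. For each $\lambda$, the law of the limit opinion of a uniformly chosen agent converges weakly to a law $\nu^\lambda$ as $n\to\infty$. Let $\nu$ be any weak limit point of $\nu^\lambda$ as $\lambda\to0$. Then $\nu(\{\theta\})=C(\delta)$ for some zero $\delta\in[0,\frac12]$ of $H$. Moreover:*

*i) if $H$ has no positive zero, then $\nu(\{\theta\})=0$;*

*ii) if $H>0$ on $(0,\delta_1)$ for some $\delta_1>0$, then $\delta\ge\delta_1$ and $\nu(\{\theta\})>0$;*

*iii) if $D_0\ge5$ almost surely, then $\nu$ is the point mass at $\theta$.*

**Remark 4.** In case ii), if $H$ has only one positive zero, the size of the cluster is determined exactly. It is then the same for every prejudice law allowed by Assumption A.

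*Proof.* By Theorem 3.1, the opinion of an agent with a tree-like neighborhood is given by the truncated tree recursion, up to an exponentially small error. Local convergence therefore identifies $\nu^\lambda$ as the law of $\lambda u_o+(1-\lambda)M_o$. Here $M_o$ is $\mathrm{Med}_o$ evaluated at $u_o$ for the root $o$ and at $X_l$ for its children. By (3),
$$\mathbb P(M_o>s)=\int_{-1/2}^{1/2}\mathbb P\Big(\mathrm{Bin}(D_0,P_s^\lambda(\tau))+\tfrac12\mathbb I\{Q(\tau)>s\}>\tfrac{D_0}2\Big)d\tau.$$
Take a sequence $\lambda_m\to0$ along which $\nu^{\lambda_m}\to\nu$, and pass to the subsequence of Lemma 4.2. The laws of $M_o$ also converge to $\nu$. Let $m\to\infty$, and then let $s\downarrow0$ through the rationals. By Lemma 4.3,
$$\nu((0,\infty))=\int_0^{1/2}\big[\beta_\circ(b)+1-\beta_\circ(a)\big]d\tau,$$
where $(a,b)$ corresponds to a zero $\delta$ of $H$. Since $\nu$ is symmetric, $\nu(\{0\})=C(\delta)$.

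Part i) follows from $C(0)=0$. For ii), Lemma 4.3 gives $\delta\ge\delta_1$. Then $0\le b<a\le1$ by (11) and $\varphi_\delta=\pi_0$, and $\beta_\circ$ is strictly increasing on $[0,1]$. So $C(\delta)>0$. For iii), Lemma 4.4 gives $\delta=\frac12$. Hence $a\equiv1$, $b\equiv0$ and $C(\delta)=1$. ∎

**Corollary 5.1.** *Let Assumption A hold on the Erdős–Rényi graph $G(n,\mu/n)$. For every $\varepsilon>0$ and all sufficiently large $\mu$, every limit point $\nu$ in Theorem 5.1 satisfies $\nu(\{\theta\})\ge1-\varepsilon$.*

*Proof.* Here $D_0$ and $D-1$ are Poisson with mean $\mu$. Let $Z_w$ be the difference of independent Poisson variables with means $\mu w$ and $\mu(1-w)$. Then
$$\beta(w)=\mathbb P(Z_w\ge-1),\qquad\gamma(w)=\mathbb P(Z_w\in\{-1,0\}),$$
and $\beta'(w)=\mu\,\mathbb P(Z_w\in\{-2,-1\})$.

By the local limit theorem, $\gamma(\frac12)=O(\mu^{-1/2})$. The same theorem gives a constant $\kappa\in(0,\frac12)$ such that, for large $\mu$, we have $\beta'\ge\kappa\sqrt\mu$ within distance $\mu^{-1/2}$ of the interval $[\frac12,\frac12+\frac12\gamma(\frac12)]$.

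By (11), $[b,a]$ contains an interval of radius $\delta$ whose center lies in that interval. Hence
$$H(\delta)\ge\kappa\min\{\delta\sqrt\mu,1\}-\delta,$$
so $H>0$ on $(0,\kappa)$ for large $\mu$. For $\delta\ge\kappa$, (11) and the law of large numbers give $C(\delta)\to1$ uniformly as $\mu\to\infty$. The claim follows from Theorem 5.1 ii). ∎

## VI. Concluding Remarks

We have expressed the limit of the weighted-median opinion dynamics with prejudice on arbitrary networks of prejudiced agents, and analyzed it on large sparse random networks. Under independent, bounded, atomless and symmetric prejudices of a common weak strength, random regular networks of degree three and four sustain disagreement. Random bounded-degree networks of minimum degree five approach consensus on the center of the prejudice law. Thus, on these networks, the median mechanism alone preserves disagreement against weak prejudice only when some agents have few neighbors.

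Several questions remain open. Symmetry is used in the reduction to (8), and we have not determined the critical degree for skewed prejudices. Theorem 4.1 shows that the opinions approach a common value, but not that they coincide exactly when $\lambda\to0$ on a fixed large network. For Erdős–Rényi graphs, we have not proved that the consensus cluster appears at a single critical mean degree. Finally, networks with many short cycles fall outside the tree analysis.
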